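\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{obs}[lem]{Observation}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{eg}[lem]{Example}
\newtheorem{rem}[lem]{Remark}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\buf}{buf}

\title{The Buffer Space Cost of Packetizing Flows\\ in General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the buffer space needed when traffic that can be forwarded as a fluid, as in network calculus, must be forwarded as indivisible packets, as in adversarial queueing theory. Routes are prescribed, each hop takes one round, and no packet may be dropped. Suppose that the fluid can be carried on a network with $n$ edges at rate $\rho$ per edge using constant buffers, and that an edge can carry $C$ packets per round. For all constants $\rho<C$ such that $C/\rho$ is not an integer, we show that the best offline packet schedule needs buffers of size $n^{1/\floor{C/\rho}}$ in the worst case, up to polylogarithmic factors. Thus no constant amount of spare capacity makes the fluid model a reliable guide to buffer size. The same exponent governs the approximability of the minimum buffer size with extra capacity, unless $\mathrm{P}=\mathrm{NP}$.

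We also locate the capacity at which the gap disappears. For a fluid of unit rate, capacity $O(\sqrt{\log n})$ always permits an offline packet schedule with polylogarithmic buffers, and capacity $\Omega(\sqrt{\log n/\log\log n})$ is necessary. Direct randomized rounding uses capacity of order $\log n/\log\log n$.
\end{abstract}

\section{Introduction}

A network that may not drop packets must store them while they wait, so its designer has to know how large the buffers should be. There are two standard ways to model the question. In the network calculus of Cruz~\cite{Cruz}, traffic is a divisible fluid. In the adversarial queueing theory (AQT) of Borodin et al.~\cite{Borodin}, it consists of indivisible packets that move in synchronous rounds. Fluids are easier to work with, because their capacity and storage constraints are linear. One would therefore like to design a forwarding schedule for the fluid and then \emph{packetize} it. In this work, we ask how much buffer space the second step costs.

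The cost is known to be small in several settings. Parekh and Gallager~\cite{PG} showed that packets can closely track generalized processor sharing. Leighton, Maggs and Rao~\cite{LMR} scheduled any single batch of packets in asymptotically optimal time with constant-size queues in transit. Andrews et al.~\cite{Andrews} obtained constant-size queues for permanent sessions with fixed rates. For arbitrary time-varying traffic, the general tool is randomized rounding~\cite{RT} of a flow in the time-expanded network. On a network with $n$ edges, it turns a fluid of unit rate into a packet schedule that uses capacity $O(\log n/\log\log n)$. Even, Medina and Ros\'en~\cite{EMR} round such flows on a path without extra capacity, but may discard a constant fraction of the packets.

Quantitative buffer bounds in AQT have been obtained mainly for paths and trees~\cite{MP,Dobrev,PR,MPR}. In this line of work, Rosenbaum~\cite{Rosenbaum} observed that discretizing smooth flows can create large simultaneous bursts. He introduced the class of \emph{locally bursty} adversaries to account for discretization and for the bundling of packets into ``jumbo packets,'' and showed that on single-destination trees these adversaries cost only a logarithmic factor in buffer space. With several destinations, Miller, Patt-Shamir and Rosenbaum~\cite{MPR} showed that on a unit-capacity path, the worst adversary of constant rate $\rho$ and constant burstiness requires buffers of size $\Theta(n^{1/\floor{1/\rho}})$. Their lower bound is a counting argument that makes no use of indivisibility. It leaves open whether traffic that is easy as a fluid is always easy as packets.

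\subsection{Our Contributions}

Suppose that an injection pattern can be forwarded as a fluid at rate at most $\rho$ on each edge, with buffers of size $\max\{1,\rho\}$. Let $C>\rho$ be the number of packets that an edge can carry per round, and let $k=\floor{C/\rho}$. If $C/\rho$ is held fixed and is not an integer, we show that the worst-case buffer requirement of the best offline packet schedule is
\[
  1+n^{1/k}\cdot 2^{-\Theta(C)},
\]
up to factors polynomial in $C$ and $\log n$. The upper bound (Theorem~\ref{thm:ub}) holds on every network, and extends to fluids with larger buffers. The lower bound (Theorem~\ref{thm:lb}) holds on acyclic networks, for patterns that also satisfy the usual AQT constraint with rate $\rho$. For example, there are patterns that as a fluid use $51\%$ of each unit-capacity link and buffers of size $1$, but as packets need buffers of size $\Omega(n)$. It also follows that bundling a constant number of packets together can raise the buffer requirement from a constant to a polynomial (Remark~\ref{rem:bundling}).

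Both theorems allow $C/\rho$ to grow with $n$. For $\rho=1$, they show that the capacity needed for polylogarithmic buffers lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt{\log n})$ (Corollaries~\ref{cor:sqrt} and~\ref{cor:tight}). The upper bound is a nearly quadratic improvement over direct rounding.

Finally, we show that no efficient method predicts buffer space substantially better than the fluid relaxation does, unless $\mathrm{P}=\mathrm{NP}$. Fix capacities $c\le C$ and a constant $\gamma>0$. Given a pattern that has a packet schedule with capacity $c$ and constant buffers, it is NP-hard to find one with capacity $C$ and buffers of size $n^{1/\floor{C/c}-\gamma}$ (Theorem~\ref{thm:hard}). When $c$ does not divide $C$, our rounding attains this exponent in expected polynomial time (Corollary~\ref{cor:alg}).

\subsection{Discussion of Our Results}

Fluids pass through one another without waiting, whereas packets occasionally collide. Extra capacity makes collisions rare, but it does not let a packet recover the time it has lost, because every hop still takes a round. Our lower bound has two parts. The first forces almost all packets to lose a small fixed fraction of their travel time. The second makes streams that are late by very different amounts compete for one moving bottleneck, which the punctual fluid avoids. The upper bound follows the same two steps. A slowdown that is exponentially small in $C$, up to polylogarithmic factors, suffices to resolve all collisions. Random pauses on $k$ time scales then prevent the slowed streams from piling up.

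Several of these ingredients come from earlier work. The moving bottleneck, and the use of $k$ scales that each receive a $1/k$ share of the capacity, are adapted from~\cite{MPR}. Resolving collisions by random offsets and the Lov\'asz Local Lemma is due to Leighton, Maggs and Rao~\cite{LMR}. Rothvo\ss~\cite{Rothvoss} showed that collisions can lengthen a static schedule by a constant factor beyond congestion plus dilation. Graph coloring has been encoded in packet collisions to prove hardness of minimizing schedule length~\cite{CD,Busch}. Bounding the latency of a fractional solution at small cost follows~\cite{AZ,EM}.

The results have some limitations. Our rounding is centralized and offline, although the lower bounds apply to online and local protocols as well. When $C/\rho=k\ge2$ is an integer, the exponent remains between $1/k$ and $1/(k-1)$, and we prove no upper bound for $\rho=C$. The two bounds on the capacity threshold differ by a factor of $\sqrt{\log\log n}$. The lower bound also depends on the topology: on paths and in-trees, with any number of destinations and a constant fraction of spare capacity, packetization costs only a logarithmic factor (Proposition~\ref{prop:tree}).

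\section{Model and Preliminaries}

A network is a directed graph with $n\ge2$ edges, in which parallel edges are allowed. Each edge has a buffer at its tail, which we identify with the edge. A \dft{packet} is a pair $(t,P)$, where the integer $t$ is its injection round and its \dft{route} $P=(e_1,\dots,e_\ell)$ is a simple directed path. An \dft{injection pattern} $A$ is a finite nonempty multiset of packets. None of our bounds depends on the duration of $A$.

\begin{dfn}
A \dft{timetable} for $(t,P)$ is a sequence of integers $t\le\tau_1<\dots<\tau_\ell$. The packet \dft{crosses} $e_j$ in round $\tau_j$, and it is \dft{stored} in $e_j$ in the rounds $\tau_{j-1}+1,\dots,\tau_j$, where $\tau_0=t-1$. Its \dft{latency} is $\tau_\ell-t+1$. A \dft{$(C,B)$-schedule} assigns timetables to all packets so that, for each edge and round, at most $C$ packets cross the edge and at most $B$ packets are stored in it. For an integer capacity $C\ge1$, we write $\buf_C(A)$ for the least $B$ such that $A$ has a $(C,B)$-schedule.
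\end{dfn}

The number of packets stored in a buffer is its \dft{load}. As in~\cite{Rosenbaum}, it is measured after injection and before forwarding. Following~\cite{Borodin}, $A$ is \dft{$(\rho,\sigma)$-bounded} if, for every edge and any $R$ consecutive rounds, at most $\rho R+\sigma$ packets injected in those rounds have the edge on their route.

\subsection{Flows}

In a fluid schedule, different fractions of a packet may follow different timetables. We describe the fractions as probabilities.

\begin{dfn}
A \dft{fluid $(\rho,B)$-schedule} assigns to each packet a finitely supported distribution on its timetables so that, for each edge and round, the expected number of crossings is at most $\rho$ and the expected load is at most $B$. Its latency is the largest latency of a timetable in any of the supports.
\end{dfn}

This is equivalent to a description by cumulative curves. Let $F_j(r)$ be the fraction of a packet that has crossed $e_j$ by round $r$. Each $F_j$ is nondecreasing from $0$ to $1$, with $F_1(t-1)=0$ and $F_{j+1}(r+1)\le F_j(r)$. Conversely, given such curves, draw one uniform $\xi\in(0,1]$ and set $\tau_j=\min\{r:F_j(r)\ge\xi\}$. Expected crossings and loads are linear in the curves, so fluid schedules of a given latency are the solutions of a linear program.

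\begin{obs}\label{obs:inj}
If $A$ has a fluid $(\rho,B)$-schedule, then at most $\rho R+B$ packets are injected into any one buffer in $R$ consecutive rounds. Indeed, each such packet crosses that edge during these rounds or is stored there in the last of them.
\end{obs}

\begin{eg}\label{eg:triangle}
Take three routes of equal length, any two of which share one edge, at the same position on both routes. Inject one packet on each route every second round. A fluid can send half a packet per round along each route at total rate $1$ per edge, with no waiting after the source. With indivisible packets and $C=1$, at most one packet per round can begin a traversal without waiting, while $3/2$ packets arrive per round. So packets must either accumulate at the sources or wait along the way.
\end{eg}

\subsection{Probabilistic Tools}

If $X$ is a sum of independent $\{0,1\}$ variables with $\mathbf{E}X\le\mu$, and $x>0$, the Chernoff bound gives
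\begin{equation}\label{eqn:chernoff}
  \Pr(X\ge\mu+x)\le\exp\Bigl(-\frac{x^2}{2(\mu+x)}\Bigr).
\end{equation}
We use the Local Lemma in the constructive form of Moser and Tardos~\cite{MT}. Consider finitely many bad events determined by independent variables. Suppose that each has probability at most $p$ and shares variables with at most $d$ bad events, itself included. If $3pd\le1$, then some outcome avoids all bad events. Such an outcome can be found with an expected number of resampling steps that is at most the number of events.

\section{Packetization Upper Bound}

In this section we convert an arbitrary fluid schedule into a packet schedule.

\begin{thm}\label{thm:ub}
Let $C,k\ge1$ be integers, and let $0<\delta\le1$, $0<\rho\le C/((1+\delta)k)$ and $B\ge C$. Put $\lambda=(k/\delta)\log_2(4nB)$. On any network with $n$ edges, if $A$ has a fluid $(\rho,B)$-schedule, then
\[
  \buf_C(A)\le B\,\lambda^{O(1)}\Bigl(1+n^{1/k}\exp(-\delta^2C/144)\Bigr),
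\]
where the implied constant is absolute.
\end{thm}

The proof has four steps. We bound the latency of the fluid, insert spare time into its timetables, sample one timetable per packet, and use the spare time to resolve the remaining collisions.

\begin{lem}\label{lem:latency}
Let $0<\eps\le1$, $B\ge\rho$ and $T=\ceil{nB/(\eps\rho)}$. If $A$ has a fluid $(\rho,B)$-schedule, then it has a fluid $((1+\eps)\rho,3B)$-schedule of latency at most $4T$.
\end{lem}
\begin{proof}
For a packet injected in round $t$, let $t^*$ be the least multiple of $2T$ with $t^*\ge t$. The packet follows its timetable before round $t^*$. If it is still in the network in round $t^*$, it waits for a uniformly random number of rounds in $\{0,\dots,T-1\}$ and then completes its route without waiting. Since $T\ge n$, it finishes before round $t^*+2T$. This gives the latency bound.

In any round, all packets on rescheduled parts of their timetables have the same $t^*$. The expected number of packets rescheduled at $t^*$ is at most $nB$, and each crosses a given edge in a given round with probability at most $1/T$. Hence they add at most $\eps\rho$ to the rate. The expected load of a buffer is at most $B$ from unchanged parts of timetables, at most $B$ from packets that have been there since $t^*$, and at most $\eps\rho\le B$ from packets passing through.
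\end{proof}

\begin{dfn}
A timetable is \dft{$(M,w)$-padded} if $\tau_{j+1}>\tau_j+w$ whenever $j<\ell$ is a positive multiple of $M$.
\end{dfn}

Simply waiting $w$ rounds after every $M$ hops would shift packets of different ages by different amounts, so that traffic from many different times could reach an edge at once. The next lemma prevents this by hiding the shifts inside longer random pauses. Each pause is taken all at once, which leaves only $k$ scales of delay. It is taken at a random age, which spreads out the storage that it needs.

\begin{lem}\label{lem:pad}
Let $M,w,b,g,k$ be positive integers and $0<\eps\le1$, with $g\ge1+2/\eps$. Put $\kappa=\ceil{2wg/(\eps M)}$. Suppose $A$ has a fluid $(\rho,B)$-schedule of latency at most $bg^k$, where $\rho b\le B$. Then $A$ has a fluid $((1+\eps)k\rho,\,9k^2w\kappa B)$-schedule of latency at most $3\kappa bg^k$ in which all timetables are $(M,w)$-padded.
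\end{lem}
\begin{proof}
Put $a_0=1$, $a_i=bg^i$ for $1\le i\le k$, and $W_i=\kappa bg^i$ for $0\le i<k$. For each packet, draw a timetable $(\tau_j)$ from the given schedule. For $0\le i<k$, also draw a pause age $\alpha_i\in\{0,\dots,a_i-1\}$ and a pause length $Z_i\in\{0,\dots,W_i-1\}$ uniformly. All choices are independent. If the packet is injected in round $t$ and is originally stored in $e_j$ in round $\tau$, define
\[
  \psi(\tau)=\tau+w\Bigl\lfloor\frac{j-1}{M}\Bigr\rfloor+\sum_{i\,:\,\alpha_i\le\tau-t}Z_i .
\]
The new timetable is $(\psi(\tau_j))_j$. It is valid and $(M,w)$-padded.

The \emph{level} of $\tau$ is the largest $i$ with $\alpha_i\le\tau-t$. It exists because $\alpha_0=0$. If the level is $i$, then $j-1\le\tau-t<a_{i+1}$. For $i<k-1$ the last inequality follows from $\tau-t<\alpha_{i+1}$, and for $i=k-1$ it is the latency bound. Therefore
\begin{equation}\label{eqn:shift}
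  \psi(\tau)=\tau+Z_i+Y,\qquad 0\le Y\le\frac{wa_{i+1}}{M}+\sum_{i'<i}W_{i'}\le\frac{\eps W_i}{2}+\frac{W_i}{g-1}\le\eps W_i .
\end{equation}
Neither the level nor $Y$ depends on $Z_i$. The new latency is at most $bg^k+2W_{k-1}\le3\kappa bg^k$.

\emph{Rate.} Fix an edge $e$, a round $r$ and a level $i$. By~\eqref{eqn:shift}, a crossing of level $i$ can be moved to round $r$ from at most $(1+\eps)W_i$ original rounds. The expected number of original crossings of $e$ in these rounds is at most $(1+\eps)W_i\rho$. Conditioned on everything except $Z_i$, each crossing of level $i$ moves to $r$ with probability at most $1/W_i$. Summing over the levels gives rate at most $(1+\eps)k\rho$.

\emph{Load.} Put $\psi(t-1)=t-1$ and $J(\tau)=(\psi(\tau-1),\psi(\tau)]$. A packet is now stored in $e$ in round $r$ exactly when $r\in J(\tau)$ for some round $\tau$ in which it was originally stored in $e$. If such a $\tau$ has level $i$, then $\tau\in(r-2W_i,r]$. Call a pair consisting of a packet and a round $\tau\in(r-2W_i,r]$ a \emph{candidate} if the packet was originally stored in $e$ in round $\tau$. The expected number of candidates is at most $2W_iB$. We bound the contribution of the candidates of level $i$ in two cases.
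\begin{itemize}
\item Suppose $\alpha_i=\tau-t$. For $i\ge1$ this has probability at most $1/a_i$, so the contribution is at most $2\kappa B$. For $i=0$ the packet was injected into $e$ in round $\tau$. By Observation~\ref{obs:inj}, there are at most $2W_0\rho+B\le3\kappa B$ such packets.
\item Suppose $\alpha_i<\tau-t$. Then both endpoints of $J(\tau)$ contain the term $Z_i$. Conditioned on everything except $Z_i$, the probability that $r\in J(\tau)$ is thus at most $|J(\tau)|/W_i$. Since $\tau>t$,
\[
  |J(\tau)|\le1+w+\sum_{1\le i'<i}W_{i'}\mathbf{1}[\alpha_{i'}=\tau-t].
\]
Given the original timetable, the right side has expectation at most $1+w+k\kappa$. The contribution is therefore at most $2B(1+w+k\kappa)\le6kw\kappa B$.
\end{itemize}
Summing over the $k$ levels gives expected load at most $9k^2w\kappa B$.
\end{proof}

\begin{dfn}
An assignment of timetables is \dft{$w$-smooth} if every edge is crossed at most $(1-\delta/6)Cw$ times in any $w$ consecutive rounds.
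\end{dfn}

\begin{lem}\label{lem:sample}
Suppose $A$ has a fluid $((1-\delta/3)C,B)$-schedule of latency at most $\Lambda$. Let $w$ be a positive integer with $\exp(\delta^2w/72)\ge12n(\Lambda+w)$. Then one can choose a timetable from the support of each packet so that the assignment is $w$-smooth and all loads are at most $2B+w$.
\end{lem}
\begin{proof}
Sample the timetables independently. For each edge $e$ and round $r$, there are two bad events: $e$ is crossed more than $(1-\delta/6)Cw$ times during $[r,r+w)$, or its load in round $r$ exceeds $2B+w$. Only finitely many of these events can occur. Since routes are simple, each packet contributes at most one to each count. By~\eqref{eqn:chernoff}, each event has probability at most $\exp(-\delta^2w/72)$. The events for round $r$ depend only on packets injected during $(r-\Lambda,r+w)$. Thus the Local Lemma applies with $d=4n(\Lambda+w)$.
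\end{proof}

\begin{lem}\label{lem:offset}
Suppose $A$ has a $w$-smooth assignment of $(M,w)$-padded timetables with loads at most $B$. If $M=1$ or $3CMw^2\le\exp(\delta^2C/72)$, then $A$ has a $(C,B+Cw)$-schedule.
\end{lem}
\begin{proof}
Divide each route into \emph{legs} of $M$ consecutive hops, where the last leg may be shorter. We postpone all hops of each leg by a common offset in $\{0,\dots,w-1\}$. By the padding, any choice of offsets gives valid timetables. A packet stored in $e$ in round $r$ after the change was either stored there in round $r$ before the change, or was due to cross $e$ during $(r-w,r)$. Hence loads increase by at most $Cw$. It remains to choose offsets that respect the capacity.

If $M=1$, the edges can be treated separately. The crossings of an edge that are due during $[r,r']$ number at most $Cw\ceil{(r'-r+1)/w}\le C(r'-r+w)$. The right side is the capacity available during $[r,r'+w-1]$. Suitable offsets therefore exist by Hall's theorem.

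Otherwise, choose the offsets independently and uniformly. The number of crossings of $e$ in round $r$ is a sum of at most $Cw$ independent indicators, with mean at most $(1-\delta/6)C$. By~\eqref{eqn:chernoff}, it exceeds $C$ with probability at most $\exp(-\delta^2C/72)$. The offset of one leg affects at most $Mw$ of these events, so the Local Lemma applies with $d=CMw^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We may assume that $\rho=C/((1+\delta)k)$. For a large absolute constant $c_1$, set
\[
  \eps=\frac{\delta}{18},\qquad b=\Bigl\lceil\frac B\rho\Bigr\rceil,\qquad g=\Bigl\lceil\frac{8n^{1/k}}{\eps}\Bigr\rceil,\qquad w=\ceil{c_1\lambda^3},
\]
\[
  M=\max\Bigl\{1,\Bigl\lfloor\frac{\exp(\delta^2C/72)}{3Cw^2}\Bigr\rfloor\Bigr\}.
\]
Lemma~\ref{lem:latency} gives a fluid $((1+\eps)\rho,3B)$-schedule of latency at most $8nb/\eps\le bg^k$. Since $(1+\eps)\rho b\le3B$, Lemma~\ref{lem:pad} applies to it. We obtain a padded fluid schedule with buffers $27k^2w\kappa B$, latency at most $\Lambda=3\kappa bg^k$, and rate
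\[
  (1+\eps)^2k\rho\le(1+\delta/6)(1-\delta/2)C\le(1-\delta/3)C .
\]
We have $b\le4kB$, $g^k\le n(9/\eps)^k$ and $\kappa\le3wg/\eps$. Thus $\ln(12n(\Lambda+w))=O(\lambda+\log c_1)$, whereas $\delta^2w\ge c_1\lambda$. For large enough $c_1$ we can apply Lemma~\ref{lem:sample}, and then Lemma~\ref{lem:offset}. This gives
\[
  \buf_C(A)\le54k^2w\kappa B+w+Cw\le B\lambda^{O(1)}\kappa .
\]
Finally, $1/M\le6Cw^2\exp(-\delta^2C/72)$ and $C\exp(-\delta^2C/144)\le144/\delta^2$. Hence
\[
  \kappa\le1+\frac{2wg}{\eps M}\le1+\lambda^{O(1)}n^{1/k}\exp(-\delta^2C/144).\qedhere
\]
\end{proof}

\subsection{Consequences}

Capacity enters Theorem~\ref{thm:ub} twice. It increases the number $k$ of scales that we can afford, and it increases exponentially the range of ages that each scale covers. The two effects together give a square root.

\begin{cor}\label{cor:sqrt}
Let $C=2\ceil{9\sqrt{\ln n}}$. Every pattern with a fluid $(1,B)$-schedule satisfies $\buf_C(A)\le B\log^{O(1)}(4nB)$.
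\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:ub} with $\delta=1$, $k=C/2$ and buffer size $\max\{B,C\}$. Since $kC\ge144\ln n$, we have $n^{1/k}\exp(-C/144)\le1$.
\end{proof}

\begin{cor}\label{cor:alg}
Fix integers $1\le c<C$, and let $k=\ceil{C/c}-1$. There is an algorithm that, given $A$, finds in expected polynomial time a schedule with capacity $C$ and buffers of size $O(Bn^{1/k}\log^{O(1)}(nB))$, where $B=\buf_c(A)$.
\end{cor}
\begin{proof}
Take $\delta=1/C$, so that $c\le\rho$ for $\rho=C/((1+\delta)k)$. For $B'=C,C+1,\dots$, use linear programming to search for the fluid schedule in the conclusion of Lemma~\ref{lem:latency}, with parameters $\rho$, $B'$ and $\eps=\delta/18$. The search succeeds by $B'=\max\{B,C\}$. Since $B\le|A|$, the programs have polynomial size. The rest of the proof of Theorem~\ref{thm:ub} consists of sampling and two applications of the Local Lemma, each with polynomially many events.
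\end{proof}

An \dft{in-tree} is a tree whose edges are all directed toward a root. A directed path is a special case. On these networks, collisions can be resolved without any slowdown.

\begin{prop}\label{prop:tree}
Let $0<\delta\le1$ and $B\ge C$. If a pattern on an in-tree, with arbitrary destinations, has a fluid $(C/(1+\delta),B)$-schedule, then $\buf_C(A)=O(B+C\delta^{-2}\log(nB/\delta))$.
\end{prop}
\begin{proof}
Lemma~\ref{lem:latency} with $\eps=\delta/18$, followed by Lemma~\ref{lem:sample}, gives a $w$-smooth assignment with loads at most $6B+w$, where $w=O(\delta^{-2}\log(nB/\delta))$. Let $d(e)$ be the distance from $e$ to the root. A crossing of $e$ in round $\tau$ has \emph{row} $\tau+d(e)$ and \emph{band} $\floor{(\tau+d(e))/w}$. Rows do not decrease along a timetable. Cut each timetable into maximal pieces that lie in one band. Each edge belongs to at most $Cw$ pieces of a given band.

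Color the pieces of each band greedily, in nondecreasing order of the distance from their last edge to the root, so that pieces sharing an edge get different colors. An earlier piece that shares an edge with the current piece contains the current piece's last edge. Hence the colors $0,\dots,Cw-1$ suffice. Move every hop of a piece with band $m$ and color $z$ to row $(m+1)w+(z\bmod w)$. The timetables remain valid, and each edge is crossed at most $C$ times per round. Every hop is postponed by fewer than $2w$ rounds, so loads increase by at most $2Cw$.
\end{proof}

\section{Lower Bounds on Buffer Size}

We now show that the polynomial factor in Theorem~\ref{thm:ub} is necessary, and that efficient algorithms cannot avoid it even when a good packet schedule exists.

\begin{thm}\label{thm:lb}
Let $C,k\ge1$ be integers, $0<\delta\le1$, and $(1+\delta)C/(k+1)\le\rho\le C$. For every $n$ there is an acyclic network with $n$ edges and a $(\rho,O(C/\delta))$-bounded pattern $A$ that has a fluid $(\rho,\max\{1,\rho\})$-schedule, but satisfies
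\[
  \buf_C(A)\ge n^{1/k}\,(2k/\delta)^{-O(C)} .
\]
The implied constants are absolute.
\end{thm}

\begin{thm}\label{thm:hard}
Fix integers $1\le c\le C$, let $k=\floor{C/c}$, and fix $0<\gamma<1/k$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm distinguishes patterns with $\buf_c(A)\le c$ from patterns with $\buf_C(A)>n^{1/k-\gamma}$, even on acyclic networks.
\end{thm}

Before giving the proofs, we compare Theorems~\ref{thm:ub} and~\ref{thm:lb}.

\begin{cor}\label{cor:tight}
Let $Q(n,C,\rho)$ be the supremum of $\buf_C(A)$ over all patterns on $n$-edge networks that have a fluid $(\rho,\max\{1,\rho\})$-schedule. For large $n$, the following hold.
\begin{enumerate}
\item If $\rho<C$ are fixed and $C/\rho$ is not an integer, then $Q(n,C,\rho)=n^{1/\floor{C/\rho}}$ up to a factor $\log^{O(1)}n$.
\item For fixed utilization $u\in(0,1)$, there are $c_2,c_3>0$ such that $Q(n,C,uC)\ge n^{\Omega(1)}$ for $C\le c_2\log n$, and $Q(n,C,uC)\le C\log^{O(1)}(nC)$ for $C\ge c_3\log n$.
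\item There is $c_4>0$ such that $Q(n,C,1)\ge2^{\sqrt{\log n}}$ for $C\le c_4\sqrt{\log n/\log\log n}$. For $C\ge2\ceil{9\sqrt{\ln n}}$, we have $Q(n,C,1)\le\log^{O(1)}n$.
\end{enumerate}
\end{cor}
\begin{proof}
For part 1, use both theorems with $k=\floor{C/\rho}$ and a small constant $\delta$. For part 2, use Theorem~\ref{thm:lb} with $\delta=1$ and $k=\ceil{2/u}$, and Theorem~\ref{thm:ub} with $k=1$ and $\delta=\min\{1,1/u-1\}$. For part 3, Theorem~\ref{thm:lb} with $\delta=1$ and $k=2C-1$ gives $\log Q\ge(\log n)/(2C)-O(C\log(4C))$. The upper bound is Corollary~\ref{cor:sqrt}.
\end{proof}

\subsection{The Injection Pattern}

Both theorems use the same construction. Packets first pass through a \emph{chain}, which repeats a version of Example~\ref{eg:triangle} many times, and then along part of a \emph{trunk}.

The construction takes a set $[N]$ of \dft{types} and a family $\calH$ of $h$ nonempty subsets of $[N]$ whose union is $[N]$. It also takes positive integers $q$ (the period), $m$ (the number of chains per class) and $K$ (the buffer size to be ruled out), and a number $0<\eps\le1/8$ such that $1/\eps$ is an integer and
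\begin{equation}\label{eqn:overload}
  (k+1)\,m/q\ge(1+8\eps)\,C .
\end{equation}
Put $\Delta=q(k+2)K/\eps$. \dft{Epoch} $u$ consists of the rounds in $((u-1)\Delta,u\Delta]$. There are $k+1$ \dft{classes} $i=0,\dots,k$, with parameters
\[
  y_0=0,\qquad R_i=2\Delta y_i,\qquad x_i=N(1+hR_i),\qquad y_{i+1}=2x_i+1 .
\]
Finally, put $U=x_k/\eps$ and $X=U+x_k=(1+\eps)U$.

\begin{description}
\item[Chains.] Each class $i$ has $m$ chains. A chain is a sequence of vertices in which consecutive vertices are joined by a \emph{layer} of parallel edges. The first layer has one private edge for each type. It is followed by $R_i$ \dft{stages}, each of which has one layer for every $S\in\calH$. In the layer for $S$, all types in $S$ share one edge, and every other type has a private edge. A chain of class $i$ thus has at most $x_i$ edges. All chains end at a common hub vertex and are otherwise disjoint.

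\item[Trunks.] Each type $v$ has its own trunk, a directed path with edges $f_{v,X},f_{v,X-1},\dots,f_{v,1}$ in this order. For each class $i$ and each trunk edge $f_{v,z}$, a \dft{connector} edge leads from the hub to the tail of $f_{v,z}$.

\item[Packets.] There is one packet for every chain, every type $v$, and every \dft{due round} $\theta\in\{1,q+1,\dots,U\Delta-q+1\}$. Let $i$ be the class of the chain and $u$ the epoch of $\theta$. The packet follows the edges of type $v$ through its chain, then the class-$i$ connector to $f_{v,u+x_i}$, and then the trunk edges $f_{v,u+x_i},\dots,f_{v,u+y_i}$. It is injected so that, if it never waits, it crosses its last edge in round $\theta$. (Negative injection rounds can be removed by shifting time.)
\end{description}

The network is acyclic, and all routes of one class have the same length. Since $x_{i+1}\le7\Delta hNx_i$, the number of edges is at most
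\begin{equation}\label{eqn:size}
  (k+1)mx_k+(k+2)NX\le K^k\,(kmqhN/\eps)^{O(k)} .
\end{equation}

The bottleneck on trunk $v$ during epoch $z$ will be the edge $f_{v,z}$, so it moves against the direction of the packets. A punctual packet of class $i\ge1$ leaves the trunk before the bottleneck reaches its route. A late packet has to pass it.

We first describe the punctual schedules. Choose a \dft{phase} $\varphi(j,v)\in\{0,\dots,q-1\}$, possibly at random, for each $j\in[m]$ and $v\in[N]$. In the \dft{nonstop schedule}, each packet of type $v$ in the $j$th chain of its class waits $\varphi(j,v)$ rounds in its first buffer and never waits again.

\begin{lem}\label{lem:nonstop}
Suppose that for all $j\in[m]$, $v\in[N]$, $S\in\calH$ and $s\in\{0,\dots,q-1\}$,
\[
  \sum_{v'\in S}\Pr(\varphi(j,v')=s)\le\rho\qquad\text{and}\qquad\sum_{j'\in[m]}\Pr(\varphi(j',v)=s)\le\rho .
\]
Then the nonstop schedule is a fluid $(\rho,\max\{1,\rho\})$-schedule.
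\end{lem}
\begin{proof}
Packets that cross a given layer of a chain in a given round have one particular due round and one particular phase. The first inequality therefore bounds the rate on shared edges. It also bounds the rate on private edges, because $\calH$ covers $[N]$.

Consider a packet of class $i$ with due round $\theta$ in epoch $u$ and phase $s$. Since $q$ divides $\Delta$, the round $\theta'=\theta+s$ also lies in epoch $u$. If the packet uses $f_{v,z}$, then it crosses this edge in round
\[
  r=\theta'-(z-u-y_i)=\theta'+\ceil{\theta'/\Delta}-z+y_i .
\]
The epoch of $r$ lies between $u-(z-u)$ and $u$, and $y_i\le z-u\le x_i$. Thus $z-\ceil{r/\Delta}\in[y_i,2x_i]$. These intervals are disjoint, so $z$ and $r$ determine the class $i$. The expression for $r$ is strictly increasing in $\theta'$, so they also determine $\theta$ and $s$. The second inequality now bounds the rate on $f_{v,z}$. A packet crosses a connector one round before the trunk edge that follows it, so connectors obey the same bound.

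A buffer in the first layer of a chain stores at most one packet at a time. In every other buffer, the load equals the number of crossings.
\end{proof}

Call a multiset of types \dft{light} if each $S\in\calH$ contains at most $C$ of its members, counted with multiplicity.

\begin{lem}\label{lem:block}
Suppose there is a nonempty set $V\subseteq[N]$ such that every light multiset of types from $V$ has size at most $\eps|V|/(4q)$. Then the pattern has no $(C,K)$-schedule.
\end{lem}
\begin{proof}
Assume that a $(C,K)$-schedule exists. We count only packets with types in $V$. Each class has $L=|V|mU\Delta/q$ such packets. A packet of class $i$ with due round in epoch $u$ is \emph{early} if it crosses its last edge before epoch $u+y_i$. It is \emph{held} if it crosses the last edge of its chain after epoch $u+x_i$.

\emph{Each class has at most $\eps L$ early packets.} No packet finishes before its due round, so class $0$ has none. For $i\ge1$, an early packet waits fewer than $y_i\Delta=R_i/2$ rounds in total. It therefore traverses at least $R_i/2$ stages in $h$ consecutive rounds each. Fix one stage of one chain. The round in which an early packet crosses the first layer of this stage takes at most $U\Delta+y_i\Delta\le2U\Delta$ values. Packets that start the stage in the same round and traverse it without waiting cross every layer simultaneously, so their types form a light multiset. There are $mR_i$ stages in class $i$. Hence the number of early packets is at most
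\[
  \frac{2}{R_i}\cdot mR_i\cdot2U\Delta\cdot\frac{\eps|V|}{4q}=\eps L .
\]

\emph{Each class has at most $\eps L$ held packets.} A held packet is stored in its chain throughout the epochs $u+1,\dots,u+x_i$, all of which lie in $[1,X]$. The chains of class $i$ store at most $mx_iK$ packets at a time. Thus there are at most $mx_iKX/x_i\le2mKU$ held packets, and $\eps L=|V|mU(k+2)K$ is larger.

\emph{Every other packet passes the bottleneck.} Consider a packet of type $v$ that is neither early nor held. Let $z\in[u+y_i,u+x_i]$ be the largest index such that the packet crosses $f_{v,z}$ in epoch $z$ or later. This index exists because the packet is not early. We claim that the packet
\begin{enumerate}
\item[(a)] crosses $f_{v,z}$ during epoch $z$, or
\item[(b)] is stored in $f_{v,z}$, or in a connector to $f_{v,z}$, in round $z\Delta+1$.
\end{enumerate}
Suppose (a) fails, so that the packet crosses $f_{v,z}$ after round $z\Delta$. If $z<u+x_i$, then by maximality it crossed $f_{v,z+1}$ by round $z\Delta$. If $z=u+x_i$, then it left its chain by round $z\Delta$, since it is not held. In both cases (b) holds.

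For each pair $(v,z)$, at most $C\Delta+(k+2)K\le(1+\eps)C\Delta$ packets satisfy (a) or (b). Summing over $v\in V$ and $z\in[X]$ gives
\[
  (1-2\eps)(k+1)L\le(1+\eps)^2\,|V|U\Delta C .
\]
By~\eqref{eqn:overload}, this implies $(1-2\eps)(1+8\eps)\le(1+\eps)^2$. But for $\eps\le1/8$ the left side is at least $1+4\eps$, a contradiction.
\end{proof}

\subsection{Separating Flows from Packets}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Set
\[
  \eps=\frac1{\ceil{20/\delta}},\qquad q=\Bigl\lceil\frac{C+1}{\eps\rho}\Bigr\rceil,\qquad m=\floor{\rho q},\qquad N=\frac{4Cq}{\eps},
\]
and let $\calH$ consist of all subsets of $[N]$ of size $C+1$. Since $m\ge(1-\eps)\rho q$, we have $(k+1)m/q\ge(1-\eps)(1+20\eps)C$, which implies~\eqref{eqn:overload}.

With uniformly random phases, the sums in Lemma~\ref{lem:nonstop} equal $(C+1)/q$ and $m/q$. Both are at most $\rho$, so the required fluid schedule exists. On the other hand, any $C+1$ types, possibly with repetitions, lie in a common set of $\calH$. Every light multiset therefore has size at most $C=\eps N/(4q)$. Lemma~\ref{lem:block} with $V=[N]$ gives $\buf_C(A)\ge K+1$.

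Next we check that $A$ is $(\rho,m)$-bounded, where $m=O(C/\delta)$. It suffices that the packets using any one edge are injected in batches of size at most $m$, at least $q$ rounds apart. This is immediate for chain edges, as $C+1\le m$, and for connectors. The edge $f_{v,z}$ is used by packets of class $i$ only for due epochs in $[z-x_i,z-y_i]$. Among its users, those of a higher class thus have due rounds that are earlier by at least $q$. They also have longer routes, so they are injected at least $q$ rounds earlier.

Finally, $q=O(k/\delta)$, $m\le Cq$ and $h=\binom N{C+1}\le(12q/\eps)^{C+1}$. By~\eqref{eqn:size}, the network has at most $(K\Phi)^k$ edges, where $\Phi=(2k/\delta)^{O(C)}$. Given $n$, take $K=\floor{n^{1/k}/\Phi}$ and add isolated edges. If this value is $0$, the claimed bound is below $1$, and a single packet with a one-edge route suffices.
\end{proof}

\begin{rem}\label{rem:bundling}
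The fluid above splits each packet into only $q$ equal pieces. Take $C=1$, a fixed $\rho\in(0,1]$, $k=\floor{1/\rho}$ and a small constant $\delta$, so that $q$ is a constant. Let $A'$ contain $q$ copies of every packet of $A$. Giving the copies the phases $0,\dots,q-1$ forwards $A'$ on links of capacity $q$, at utilization at most $\rho$, with buffers of size $q$. Bundling $A'$ into jumbo packets of size $q$, which is the $q$-reduction of~\cite{Rosenbaum}, gives back $A$ and requires buffers of size $\Omega(n^{1/k})$. This is consistent with~\cite{Rosenbaum}, where bundling transfers worst-case guarantees for a whole class of adversaries. It shows that bundling need not preserve the buffer requirement of an individual pattern, even approximately.
\end{rem}

\subsection{Generalization to Hardness of Approximation}

We now replace the random phases by phases taken from a graph coloring. Zuckerman~\cite{Zuckerman}, derandomizing Feige and Kilian~\cite{FK}, proved that for every $\eta>0$ it is NP-hard to approximate the chromatic number $\chi$ of an $N$-vertex graph within a factor $N^{1-\eta}$. In particular, for $\eta<1/2$, no polynomial-time algorithm distinguishes $\chi\le N^\eta$ from $\chi\ge N^{1-\eta}$ unless $\mathrm{P}=\mathrm{NP}$. We also use the Erd\H{o}s--Szekeres bound~\cite{ES}: a graph with no clique of size $C+1$ and no independent set of size $s$ has fewer than $\binom{C+s-1}{C}\le s^C$ vertices.

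\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\eta=1/(C+3)$, and let $\Gamma$ be a graph on $[N]$, with $N$ sufficiently large. Let $\calH$ consist of all nonempty cliques of $\Gamma$ with at most $C+1$ vertices. Set $q=\ceil{N^\eta}$, $m=cq$ and $\eps=1/(8C)$. Then~\eqref{eqn:overload} holds because $(k+1)c\ge C+1$. By~\eqref{eqn:size}, we have $n\le K^kN^{\beta}$ for a constant $\beta$ that depends only on $C$. Take $K=N^d$ with $d=\ceil{\beta/\gamma}$. Then $K\ge n^{1/k-\gamma}$, and the network and the pattern can be constructed in polynomial time.

Suppose $\chi(\Gamma)\le N^\eta$, and let $\pi\colon[N]\to\{0,\dots,q-1\}$ be a proper coloring. Put $\varphi(j,v)=(\pi(v)+j)\bmod q$. For fixed $j$, the members of a clique have distinct phases. For fixed $v$, each phase occurs for exactly $c$ values of $j$. The phases are deterministic, so Lemma~\ref{lem:nonstop} gives a $(c,c)$-schedule.

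Now suppose $\chi(\Gamma)\ge N^{1-\eta}$. Put $s=\ceil{2N^\eta}$, and delete independent sets of size $s$ for as long as possible. At most $N^{1-\eta}/2$ sets are deleted, so the remaining vertex set $V$ induces a graph with chromatic number at least $N^{1-\eta}/2$. In particular, $|V|\ge N^{1-\eta}/2$. In a light multiset of types from $V$, every type has multiplicity at most $C$. Its support contains no clique of size $C+1$ and no independent set of size $s$. The multiset therefore has size at most $Cs^C=O(N^{1-3\eta})$, whereas $\eps|V|/(4q)=\Omega(N^{1-2\eta})$. Lemma~\ref{lem:block} gives $\buf_C(A)>K\ge n^{1/k-\gamma}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Andrews} M.~Andrews, A.~Fern\'andez, M.~Harchol-Balter, T.~Leighton and L.~Zhang. General dynamic routing with per-packet delay guarantees of $O(\text{distance}+1/\text{session rate})$. \emph{SIAM J. Comput.} 30(5), 2000.

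\bibitem{AZ} Y.~Azar and R.~Zachut. Packet routing and information gathering in lines, rings and trees. In \emph{ESA}, 2005.

\bibitem{Borodin} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan and D.~P. Williamson. Adversarial queuing theory. \emph{J. ACM} 48(1), 2001.

\bibitem{Busch} C.~Busch, M.~Magdon-Ismail, M.~Mavronicolas and P.~Spirakis. Direct routing: Algorithms and complexity. \emph{Algorithmica} 45(1), 2006.

\bibitem{CD} A.~Clementi and M.~Di~Ianni. On the hardness of approximating optimum schedule problems in store and forward networks. \emph{IEEE/ACM Trans. Netw.} 4(2), 1996.

\bibitem{Cruz} R.~L. Cruz. A calculus for network delay, Parts I and II. \emph{IEEE Trans. Inf. Theory} 37(1), 1991.

\bibitem{Dobrev} S.~Dobrev, M.~Lafond, L.~Narayanan and J.~Opatrny. Optimal local buffer management for information gathering with adversarial traffic. In \emph{SPAA}, 2017.

\bibitem{ES} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.} 2, 1935.

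\bibitem{EM} G.~Even and M.~Medina. Online packet-routing in grids with bounded buffers. arXiv:1407.4498, 2014.

\bibitem{EMR} G.~Even, M.~Medina and A.~Ros\'en. A constant approximation algorithm for scheduling packets on line networks. arXiv:1602.06174, 2016.

\bibitem{FK} U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{J. Comput. Syst. Sci.} 57(2), 1998.

\bibitem{LMR} F.~T. Leighton, B.~M. Maggs and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica} 14(2), 1994.

\bibitem{MP} A.~Miller and B.~Patt-Shamir. Buffer size for routing limited-rate adversarial traffic. In \emph{DISC}, 2016.

\bibitem{MPR} A.~Miller, B.~Patt-Shamir and W.~Rosenbaum. With great speed come small buffers: Space-bandwidth tradeoffs for routing. In \emph{PODC}, 2019. arXiv:1902.08069.

\bibitem{MT} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz Local Lemma. \emph{J. ACM} 57(2), 2010.

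\bibitem{PG} A.~K. Parekh and R.~G. Gallager. A generalized processor sharing approach to flow control in integrated services networks: The multiple node case. \emph{IEEE/ACM Trans. Netw.} 2(2), 1994.

\bibitem{PR} B.~Patt-Shamir and W.~Rosenbaum. The space requirement of local forwarding on acyclic networks. In \emph{PODC}, 2017.

\bibitem{RT} P.~Raghavan and C.~D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7(4), 1987.

\bibitem{Rosenbaum} W.~Rosenbaum. Packet forwarding with a locally bursty adversary. In \emph{DISC}, 2022. arXiv:2208.09522.

\bibitem{Rothvoss} T.~Rothvo\ss. A simpler proof for $O(\text{congestion}+\text{dilation})$ packet routing. In \emph{IPCO}, 2013.

\bibitem{Zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3, 2007.

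\end{thebibliography}

\end{document}
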